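# PertMS: Perturbed Model Selection for Novelty Detection with Exact Error Rate Control and Optimal Loss of Discoveries

Claude

*Autonomous unpublished manuscript*

AutoMS [1] runs $K$ novelty detectors and keeps the one with the most discoveries. Its false discovery rate is controlled only asymptotically, for stable detectors and slowly growing $K$. Later methods control the error rate in finite samples, but a valid selection step can lose every discovery.

We introduce a randomized procedure, **PertMS**, which controls the false discovery rate in finite samples under exchangeability alone. If the best detector makes $R^*$ discoveries, PertMS loses on average $O(\sqrt{R^*\log K})$ of them, at the same nominal level. This holds on every data set for split or symmetrically trained scores, and under a rank stability condition for Jackknife scores. In the first case, a lower bound shows that the leading constant is optimal among model selection rules.

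The following terms are used throughout.

- $\mathcal D$ is a clean sample of $m$ inliers and $\mathcal U$ is a test sample of $n$ points. The outlier set $\mathcal O\subset\mathcal U$ has size $n_1$, and $n_0=n-n_1$. Points are identified with their indices, and $\mathcal D_j=\mathcal D\cup\{j\}$ for $j\in\mathcal U$.
- For a decision set $\widehat{\mathcal O}\subset\mathcal U$, the false and true discovery rates are
$$\mathrm{FDR}=\mathbb E\frac{|\widehat{\mathcal O}\setminus\mathcal O|}{1\vee|\widehat{\mathcal O}|},\qquad \mathrm{TDR}=\mathbb E\frac{|\widehat{\mathcal O}\cap\mathcal O|}{n_1}.$$
- $R_k$ is the number of discoveries of the Benjamini–Hochberg (BH) procedure at level $\alpha\in(0,1)$ with detector $k$, and $R^*=\max_kR_k$. The *shortfall* is $(R^*-|\widehat{\mathcal O}|)_+$.
- A *selection rule* is a procedure whose output always consists of the highest ranked test points of one detector. The output may be empty.
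- $\mathbb P_\circ$ and $\mathbb E_\circ$ refer to the internal randomness of a procedure, with the data held fixed.
- $\gamma=\alpha(m+1)/n$, $\kappa=2+1/\gamma$ and $\lambda=\sqrt{2\log K}$.

## A PertMS Detector Set and Procedure

The detector set is $\mathcal G=\{1,\dots,K\}$. Each detector gives a *reference ranking* of the $m+n$ points, with the most outlying point first. Every point carries an independent uniform mark, which is used to break ties and to order training samples. The p-value of a test point is $(1+C)/(m+1)$, where $C$ is the number of clean points ranked above it.

For $1\le r\le n$, put $c_r=\lfloor\gamma r\rfloor$. Let $A_{k,r}$ consist of the first $r+c_r-1$ points in the reference ranking of detector $k$, and define the *deficit*
$$d_{k,r}=r-|A_{k,r}\cap\mathcal U|.$$
The $r$-th smallest p-value is at most $\alpha r/n$ exactly when $d_{k,r}\le0$. Hence $R_k=\max\{r:d_{k,r}\le0\}$, where $\max\emptyset=0$.

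For every $k$ and every $j\in\mathcal U$ we also use a *masked ranking*, computed without knowing which member of $\mathcal D_j$ is the test point. Formally, permuting the observations in $\mathcal D_j$ permutes their ranks in the same way and leaves the other ranks unchanged. Let $A^{(j)}_{k,r}$ consist of its first $r+c_r-1$ points. There are two main constructions.

**Common rankings.** If the reference ranking already has this symmetry for every $j$, it serves as the masked ranking. This covers detectors trained on a separate split, as in AutoMS-SRS, where $\mathcal D$ is the calibration part and we condition on the training part. It also covers AdaDetect scores [4] and leave-one-out scores on the pooled sample.

**Jackknife rankings.** The reference ranking is that of AutoMS-JK: a clean point is scored after training on the other clean points, and a test point after training on $\mathcal D$. For the masked ranking, as in [7], each member of $\mathcal D_j$ is scored after training on the rest of $\mathcal D_j$. The other test points are scored after training on $\mathcal D_j$.

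PertMS takes an integer parameter $\Delta\ge0$. Put $w=2\Delta+1$ and $\sigma=\sqrt{w/\kappa}$.

1. **Perturb.** Independently of the data and of each other, draw $U\sim\mathrm{Unif}(0,1)$ and $\xi_1,\dots,\xi_K\ge0$, where each $\xi_k$ has hazard rate $h(x)=1+(\lambda-x)_+$. That is, $\mathbb P(\xi_k>x)=\exp(-\int_0^xh)$.

2. **Vote.** For each test point $j$, compute
$$d^{(j)}_{k,r}=r-1-\big|A^{(j)}_{k,r}\cap(\mathcal U\setminus\{j\})\big|,\qquad r^{(j)}_k=\max\big\{r:d^{(j)}_{k,r}\le\Delta+\sigma\xi_k\sqrt r\big\}.$$
The value $r=1$ always qualifies. Let $r_j=\max_kr^{(j)}_k$, let the vote $k_j$ be the smallest maximizer, and set $A_j=A^{(j)}_{k_j,r_j}$.

3. **Select.** If the votes are not unanimous, return the empty set. Otherwise select the common vote and, with $0/0=0$, put
$$e_j=\frac{(m+1)\,\mathbb I(j\in A_j)}{|A_j\cap\mathcal D_j|}.$$

4. **Detect.** Let $\hat v$ be the largest $v\in\{0,\dots,n\}$ such that at least $v$ test points satisfy $\alpha ve_j/n\ge U$. Return $\widehat{\mathcal O}=\{j:\alpha\hat ve_j/n\ge U\}$. By maximality, $|\widehat{\mathcal O}|=\hat v$.

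## B Existing Methods with Details

The closest work falls into two groups: (i) methods that select a model with approximate or no error control, and (ii) methods with finite-sample error control.

(1) **METAOD** [2] selects a detector by meta-learning and has no error guarantee.

(2) **AutoMS** [1] selects the detector with the most discoveries. Its main theorem assumes bounded score densities, learning stability and rate conditions. It gives a high-probability bound on the false discovery proportion and concludes that $\limsup\mathrm{FDR}\le\alpha$. The bound contains a term of order $(K/A_n^{2/3})^{1/2}$ with a tuning sequence $A_n=o(n)$, so it needs $K=o(n^{2/3})$.

(3) **SRS** [3] and **AdaDetect** [4] control the FDR in finite samples for one ranking. AdaDetect can learn that ranking, and its power is analysed under distributional assumptions. The ranking must be chosen without distinguishing calibration points from test points, so it cannot be chosen by comparing the counts $R_k$.

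(4) **Integrative conformal p-values** [5], **OptCS** [6], **full conformal novelty detection** [7] and **ECOT** [8] choose a model separately for each test point, symmetrically in $\mathcal D_j$. They obtain finite-sample FDR control by conditional calibration [9] or e-BH [10]. Finite-sample validity after selection is therefore known. We know of no bound on the shortfall of these methods, and it can be total.

For example, take two fixed detectors and disjoint groups $G_1,G_2$ of $r\ge1/\gamma$ test points each. Let detector $k$ rank $G_k$ first, then all clean points, and then the other test points. Then $R_1=R_2=r$. Under the best-model rule of [7, Section 3.3.1], a point of $G_1$ obtains proxy count $r$ for detector 1 and at least $r+1$ for detector 2. It thus chooses detector 2, under which its p-value is 1. The same happens in $G_2$, and e-BH without boosting discovers nothing.

(5) **PertMS** takes the masking of $\mathcal D_j$ from the methods in (4) and the form of its e-values from [7]. Step 4 is the randomized e-BH procedure of Xu and Ramdas [11]. Perturbing a maximizer is familiar from online learning [12], and our conditioning argument follows the isolation lemma [13]. Randomized stable selection has also been used for confidence intervals [14] and prediction sets [15]. The new parts are the perturbation of the deficits, the oracle inequalities and the matching lower bound.

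## C Main Results and Proofs

**Assumption 1** (Exchangeability). For every inlier $j\in\mathcal U$, the joint law of the data is invariant under permutations of the observations in $\mathcal D_j$.

The next property is needed only for the power of Jackknife rankings. It can be checked on the observed data.

**Definition 1** (Rank stability). A data set is *$\Delta$-stable* if, for all $k$, $r$ and $j$,
$$\Big||A^{(j)}_{k,r}\cap\mathcal U|-|A_{k,r}\cap\mathcal U|\Big|\le\Delta,\qquad \big|\{i\in\mathcal U:i\in A^{(i)}_{k,r}\}\big|\ge|A_{k,r}\cap\mathcal U|-\Delta .$$

This holds whenever masking moves no point by more than $\Delta$ places. With common rankings, every data set is $0$-stable.

**Theorem 1** (FDR control and shortfall). *Let $m,n,K\ge1$ and $0<\alpha<1$.*

*(i) Under Assumption 1, for any detectors and any fixed $\Delta$, PertMS satisfies $\mathrm{FDR}\le\alpha n_0/n$.*

*(ii) With common rankings and $\Delta=0$, every data set satisfies*
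$$\mathbb E_\circ(R^*-|\widehat{\mathcal O}|)_+\le\big(\sqrt{2\log K}+3\big)\sqrt{(2+1/\gamma)R^*}.\tag{C.1}$$
*If the procedure is instead run with $\kappa=1+1/\gamma$, then (i) still holds, and every data set with $R^*\ge1$ satisfies*
$$\mathbb P_\circ(\widehat{\mathcal O}=\emptyset)\le\big(\sqrt{2\log K}+3\big)\sqrt{(1+1/\gamma)/R^*}.\tag{C.2}$$

*(iii) With any masked rankings, every $\Delta$-stable data set satisfies*
$$\mathbb E_\circ(R^*-|\widehat{\mathcal O}|)_+\le3\big(\sqrt{2\log K}+2\big)\sqrt{(2\Delta+1)(2+1/\gamma)R^*}.\tag{C.3}$$

Thus none of the three assumptions of [1] is needed for error control. A fraction $1-o(1)$ of the $R^*$ discoveries is matched as soon as $(1+\Delta)\kappa\log K=o(R^*)$. The guarantee also extends to true discoveries.

**Theorem 2** (TDR of the best detector). *Suppose that Assumption 1 holds, the rankings are common, $\Delta=0$ and $n_1\ge1$. Let $\mathrm{TDR}_k$ be the TDR of BH at level $\alpha$ with detector $k$. Then PertMS satisfies*
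$$\mathrm{TDR}\ge\max_k\mathrm{TDR}_k-\big(3\sqrt{2\log K}+5\big)\sqrt{\frac{2+1/\gamma}{(1-\alpha)n_1}}.$$

Call a possibly randomized procedure *valid* if $\mathrm{FDR}\le\alpha$ whenever all points are independent and all inliers have the same law.

**Theorem 3** (Optimality). *Fix $0<\alpha<1/2$ and let $r\to\infty$. Let $m,n,K$ depend on $r$ so that $n\ge r^2$, $\gamma$ stays in a compact subset of $(0,\infty)$, and $\log\log r\ll\log K\ll r$. There are $K$ fixed score functions for which the following hold.*

*(i) Every valid procedure has a data set with $R^*\ge r$ on which*
$$\mathbb P_\circ(\widehat{\mathcal O}=\emptyset)\ge(1-o(1))\sqrt{2\log K}\,\sqrt{(1+1/\gamma)/R^*}.$$

*(ii) Every valid selection rule has a data set with $R^*\ge r$ on which*
$$\mathbb E_\circ(R^*-|\widehat{\mathcal O}|)_+\ge(1-o(1))\sqrt{2\log K}\,\sqrt{(2+1/\gamma)R^*}.$$

*(iii) For a valid procedure whose nonempty outputs have at least $R^*$ points, (i) holds with $1/\alpha+1/\gamma$ in place of $1+1/\gamma$.*

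With common rankings and $\Delta=0$, PertMS is a selection rule by Lemma C.3. So the leading term of (C.1) is optimal among selection rules, and that of (C.2) is optimal among all procedures. Part (i) also shows that randomization is necessary: a deterministic valid procedure returns nothing on some data set with $R^*\ge r$. Part (iii) shows that the obvious repair of AutoMS, discarding its output with a suitable probability, has a strictly worse constant.

These results have limits. They concern PertMS and the FDR, and we give no tail bound for the false discovery proportion. We do not derive rank stability from the assumptions of [1], and the masked Jackknife needs $O(Kmn)$ fits. For procedures that may mix detectors, the optimal factor in (C.1) is located only between $1+1/\gamma$ and $2+1/\gamma$.

### C.1 Proof of Theorems

We first fix notation. Define a strict and a lenient count for each detector,
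$$\underline r_k=\max\{r:d_{k,r}\le\sigma\xi_k\sqrt r\},\qquad \bar r_k=\max\{r:d_{k,r}\le w+\sigma\xi_k\sqrt r\}.$$
Let $M=\max_k\bar r_k$, and let $\hat k$ be the smallest maximizer. Call $\hat k$ *isolated* if $\underline r_{\hat k}>\bar r_l$ for all $l<\hat k$ and $\underline r_{\hat k}\ge\bar r_l$ for all $l>\hat k$. Put $N=\underline r_{\hat k}$ if $\hat k$ is isolated, and $N=0$ otherwise. We always have $M\ge N$ and $M\ge R^*$. Finally, write
$$\delta_t=\sqrt{\frac{\kappa w}{t}}=\frac{w}{\sigma\sqrt t}=\frac{\kappa\sigma}{\sqrt t}.$$

**Proof of Theorem 1.** Lemmas C.1 and C.2 give error control. For the shortfall, Lemma C.3 shows that an isolated leader yields a large output, and Lemma C.4 balances the chance of isolation against the size of the perturbation.

(i) For an inlier $j$, Lemmas C.1 and C.2 give
$$\mathbb E\frac{\mathbb I(j\in\widehat{\mathcal O})}{1\vee|\widehat{\mathcal O}|}\le\frac\alpha n\,\mathbb Ee_j\le\frac\alpha n .$$
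Summing over the inliers proves the claim.

For the other parts we may assume $t:=R^*\ge1$. Let $x$ and $q$ be as in Lemma C.3, and let $\mathbb E_U$ integrate over $U$ only. When $N\ge1$, that lemma gives
$$\mathbb E_U\min\{1,|\widehat{\mathcal O}|/N\}\ge\frac{q(1-x)_+^2}{1+x/\gamma}\ge q-\kappa x.\tag{C.4}$$
If $N\ge t$, then $\kappa x\le\delta_t\xi_{\hat k}+\kappa\Delta/t$. Consequently,
$$\mathbb E_U(1-|\widehat{\mathcal O}|/t)_+\le\mathbb I(N<t)+\delta_t\xi_{\hat k}+(1-q)\,\mathbb I(N\ge t)+\frac{\kappa\Delta}t.\tag{C.5}$$
Since $M\ge t$ surely, Lemma C.4(i) bounds the expected sum of the first two terms by $(\lambda+3)\delta_t$.

(ii) Here $q=1$ and $\Delta=0$, so multiplying by $t$ gives (C.1).

The lemmas hold for any $\kappa>0$. If $\kappa=1+1/\gamma$ and $N\ge t$, Lemma C.3 bounds the conditional probability of an empty output by
$$1-\frac{(1-x)_+}{1+x/\gamma}\le\kappa x\le\delta_t\xi_{\hat k}.$$
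Lemma C.4(i) now gives (C.2).

(iii) Here $q=N/M$, and
$$(1-N/M)\,\mathbb I(N\ge t)\le\sum_{s>t}\frac{\mathbb I(N<s\le M)}s.$$
By Lemma C.4(ii), the right side has expectation at most
$$(\lambda+1)\sqrt{\kappa w}\sum_{s>t}s^{-3/2}\le2(\lambda+1)\delta_t.$$
If $\delta_t\le1$, then $\kappa\Delta/t\le\delta_t^2\le\delta_t$, so (C.5) has expectation at most $(3\lambda+6)\delta_t$. If $\delta_t>1$, (C.3) is trivial. $\square$

**Remark.** The threshold in the supplement of [1] estimates the null tail by $C/m$ rather than $(1+C)/(m+1)$. If it yields $t$ discoveries with detector $k$, then $C\le c_t$ at that threshold, so $d_{k,t}\le1$. Increasing every reference count $|A_{k,r}\cap\mathcal U|$ by one preserves Definition 1 with $\Delta+1$. The same proof therefore gives (C.3) against that benchmark, with $\Delta+1$ in both the procedure and the bound.

**Proof of Theorem 2.** Put $\mu=\mathbb EM$ and $\beta=1-\alpha n_0/n$.

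*Total discoveries.* By (C.4), $\mathbb E_U|\widehat{\mathcal O}|\ge N-\xi_{\hat k}\sqrt{\kappa M}$. This is trivially true when $N=0$. Summing Lemma C.4(ii) over $t$ and using $\sum_{t\le M}t^{-1/2}\le2\sqrt M$ gives
$$\mathbb E(M-N)\le2(\lambda+1)\sqrt{\kappa\mu}.$$
By (C.9) below,
$$\big\|\max_k\xi_k\big\|_2\le\lambda+\{K\,\mathbb E(\xi_1-\lambda)_+^2\}^{1/2}\le\lambda+2.$$
The Cauchy–Schwarz inequality then yields $\mathbb E|\widehat{\mathcal O}|\ge\mu-(3\lambda+4)\sqrt{\kappa\mu}$.

*False discoveries.* By Lemma C.3, $j\in\widehat{\mathcal O}$ implies $|\widehat{\mathcal O}|\le r_j$, and always $r_j\le M$. For an inlier $j$, Lemma C.2 and Lemma C.1 with $H=r_j$ give
$$\mathbb P(j\in\widehat{\mathcal O})\le\frac\alpha n\,\mathbb E(r_je_j)\le\frac{\alpha\mu}n.$$
Therefore
$$n_1\mathrm{TDR}\ge\beta\mu-(3\lambda+4)\sqrt{\kappa\mu}.\tag{C.6}$$

*A fixed detector.* We use a leave-one-out argument as in [4, Theorem 3.4]. The deficits $d_{k,r}$ and $d^{(j)}_{k,r}$ are integers, rise by at most one when $r$ rises by one, and are nonnegative at $r=n$. Each therefore equals zero at the last index where it is nonpositive. In particular, the BH set is $A_{k,R_k}\cap\mathcal U$ when $R_k\ge1$.

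For an inlier $j$, let $\rho=\max\{r:d^{(j)}_{k,r}\le0\}$. Then $\rho\ge R_k$, because $d^{(j)}_{k,r}\le d_{k,r}$. Also $|A_{k,\rho}\cap\mathcal D_j|=c_\rho$. If $j\in A_{k,\rho}$, then $d_{k,\rho}=d^{(j)}_{k,\rho}=0$, so $\rho=R_k$ and BH rejects $j$. By Lemma C.1, this event has probability
$$\frac{\mathbb Ec_\rho}{m+1}\ge\frac{\alpha\,\mathbb ER_k}n-\frac1{m+1}.$$
Since $n_0/(m+1)\le\alpha/\gamma\le\kappa$, we obtain $n_1\mathrm{TDR}_k\le\beta\,\mathbb ER_k+\kappa\le\beta\mu+\kappa$.

Let $B=(3\lambda+4)\sqrt{\kappa/(1-\alpha)}$. The function $f(y)=(y-B\sqrt y)_+$ is nondecreasing, so (C.6) gives
$$n_1\mathrm{TDR}\ge f(\beta\mu)\ge f\big((n_1\mathrm{TDR}_k-\kappa)_+\big)\ge n_1\mathrm{TDR}_k-\kappa-B\sqrt{n_1}.$$
If $\kappa\le n_1$, then $\kappa\le\sqrt{\kappa n_1}$ and the theorem follows. Otherwise it is trivial. $\square$

**Proof of Theorem 3.** We construct a model in which the leading points of every detector contain slightly too many inliers, although some detector passes BH by chance.

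*The scores.* A point consists of a type (bulk, pool or special), flags $F_1,\dots,F_K\in\{0,1\}$ and a number $\eta\in(0,1)$. Detector $k$ uses the score
$$S_k=\eta+\mathbb I(\text{special})+2\,\mathbb I(\text{pool},\ F_k=1).$$
In all laws below, the type, the flags and $\eta$ are independent. The flags are i.i.d. Bernoulli with mean $\tau=r^{-1/2}$, and $\eta$ is uniform.

*The model.* Fix $u\in(\alpha,1]$ and $\theta\in(0,1)$, and set
$$\kappa_u=\frac1u+\frac1\gamma,\qquad \epsilon=\theta\sqrt{\frac{2\kappa_u\log K}r},\qquad y=\frac{\epsilon r}{\kappa_u},\qquad s=\lfloor(1-u)r\rfloor.$$
Then $r^{-1/2}\ll\epsilon\ll1$ and $\sqrt r\ll y\ll r$. Put
$$b=\frac{\gamma r+y}{m\tau},\qquad g=\frac{ur-y}{(n-s)\tau},\qquad \pi=\frac{g-b}{1-b}.$$
We have $b,g=O(r^{-1/2})$ and $b/g\to\alpha/u<1$. Hence $0<\pi\le g$ for large $r$.

An inlier has pool type with probability $b$ and bulk type otherwise. The first $s$ test points are outliers of special type. Each remaining test point is independently a pool-type outlier with probability $\pi$, and an inlier otherwise. Its total probability of having pool type is $g$.

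Given the data, a bulk test point is an inlier, and a pool test point is an inlier with probability
$$\ell=\frac{(1-\pi)b}g=(1-\pi)\,\frac{n-s}m\cdot\frac{\gamma r+y}{ur-y}=\frac\alpha u\,\{1+\epsilon+o(\epsilon)\}.$$
Let $v=|\widehat{\mathcal O}|$, and let $z$ be the number of discoveries that are not special. A valid procedure controls the FDR conditionally on the outlier labels, and hence also in this mixture. Thus $\alpha\ge\ell\,\mathbb E\{z/(1\vee v)\}$, which gives
$$\mathbb E\frac z{1\vee v}\le u\,\{1-\epsilon+o(\epsilon)\}.\tag{C.7}$$

*A likely event.* Let $T_k$ and $C_k$ count the test points and the clean points of pool type with $F_k=1$. Given the types, these $2K$ counts are independent binomials. Their conditional means are $\tau$ times the respective pool sizes, and these two random means have variance $O(\tau r)$. By Chebyshev's inequality, with probability $1-O(r^{-1/2})$ they lie within $\sqrt r$ of $ur-y$ and $\gamma r+y$. Condition on such types.

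We use Kolmogorov's lower exponential bound [16, Lemma 8.1]. Let $Y$ be a sum of independent centred variables bounded by one, with total variance $V$. If $a/\sqrt V\to\infty$ and $a/V\to0$, then
$$\mathbb P(Y>a)\ge\exp\{-(1+o(1))a^2/(2V)\}.$$
Each of the events $T_k\ge r-s$ and $C_k\le c_r-1$ requires a deviation of $(1+o(1))y$. The two variances are $(1+o(1))ur$ and $(1+o(1))\gamma r$. So the events occur together with probability at least
$$\exp\{-(1+o(1))\kappa_uy^2/(2r)\}=K^{-\theta^2-o(1)}.$$
When they do, at least $r$ test points and at most $c_r-1$ clean points have $S_k>1$, so $R_k\ge r$. The probability that no detector succeeds is at most $\exp(-K^{1-\theta^2-o(1)})=O(1/r)$, because $\log K\gg\log\log r$.

The Chernoff bound and a union bound also give $\min_kT_k\ge ur-L$ with probability $1-O(1/r)$, for a deterministic $L=O(\sqrt{r\log(Kr)})$. Altogether, the event
$$\mathcal E=\{R^*\ge r,\ \min_kT_k\ge ur-L\}$$
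has probability $1-o(\epsilon)$.

(i) Take $u=1$, so that $s=0$ and $z=v$. By (C.7), $\mathbb P(\widehat{\mathcal O}=\emptyset,\ \mathcal E)\ge\epsilon-o(\epsilon)$.

(iii) On $\mathcal E$, a nonempty output has $v\ge r$, and so $z/v\ge1-s/r\ge u$. Again (C.7) gives $\mathbb P(\widehat{\mathcal O}=\emptyset,\ \mathcal E)\ge\epsilon-o(\epsilon)$, now for every fixed $u\in(\alpha,1]$.

(ii) Take $u=1/2$, and suppose the output consists of the first $v$ test points of detector $k$. We claim that on $\mathcal E$, for large $r$,
$$\frac z{1\vee v}\ge\frac12\min\{1,v/r\}-\frac{2L^2}{r^2}.\tag{C.8}$$
If $v\le T_k$, then $z=v$. If $v\ge r$, then $z/v\ge1-s/r\ge1/2$. Both cases satisfy (C.8).

If $T_k<v<r$, then $z\ge\max\{v-r/2,\ r/2-L\}$. Using the first bound when $v\ge r-L$ and the second otherwise gives $z\ge(v^2-L^2)/(2r)$. Since $v>r/2-L\ge r/4$, (C.8) follows.

As $L^2/r^2=o(\epsilon)$, (C.7) and (C.8) imply
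$$\mathbb E\{(1-v/r)_+\,\mathbb I(\mathcal E)\}\ge\epsilon-o(\epsilon).$$

In each of the three cases, some data set in $\mathcal E$ attains the bound conditionally. On $\mathcal E$ we have $(1-v/R^*)_+\ge(1-v/r)_+$ and $\epsilon\ge\theta\sqrt{2\kappa_u\log K/R^*}$. The scores do not depend on $\theta$ or $u$. Letting $\theta\uparrow1$, and in (iii) also $u\downarrow\alpha$, completes the proof. $\square$

### C.2 Some Lemmas

The first two lemmas are known in essence [7, 11], and we include their short proofs. In them, $e_j$ is given by the formula in Step 3 whether or not the vote is unanimous.

**Lemma C.1** (Masking). *Suppose that Assumption 1 holds and $j$ is an inlier. For fixed $\xi$, let $H\ge0$ be invariant, and let the set $A$ be equivariant, under permutations of the observations in $\mathcal D_j$. Then*
$$\mathbb E\{H\,\mathbb I(j\in A)\}=\frac{\mathbb E\{H\,|A\cap\mathcal D_j|\}}{m+1}.$$
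*In particular, $\mathbb E(He_j)\le\mathbb EH$.*

*Proof.* By exchangeability, $\mathbb E\{H\,\mathbb I(i\in A)\}$ is the same for all $i\in\mathcal D_j$. Averaging over $i$ gives the identity.

Every $d^{(j)}_{k,r}$ is invariant. Hence $k_j$, $r_j$ and $|A_j\cap\mathcal D_j|$ are invariant, and $A_j$ is equivariant. For the last claim, apply the identity to $A_j$ with the weight $(m+1)H/(1\vee|A_j\cap\mathcal D_j|)$. $\square$

**Lemma C.2** (Randomized e-BH). *For fixed data and $\xi$,*
$$\mathbb E_U\frac{\mathbb I(j\in\widehat{\mathcal O})}{1\vee|\widehat{\mathcal O}|}\le\frac{\alpha e_j}n.$$

*Proof.* We may assume that the vote is unanimous and $e_j>0$. The size $\hat v(u)$ of the output at $U=u$ is nonincreasing in $u$. If $j$ is rejected at $U=u'$, then every $u\le u'$ satisfies $\hat v(u)\ge\hat v(u')\ge nu'/(\alpha e_j)$. Hence $\int_0^{u'}du/\hat v(u)\le\alpha e_j/n$. Take the supremum over all such $u'$. $\square$

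**Lemma C.3** (Size of the output). *On a $\Delta$-stable data set, $r_j\le M$ for all $j$. If $N\ge1$, put*
$$x=\frac{\sigma\xi_{\hat k}}{\sqrt N}+\frac\Delta N,\qquad q=\frac NM.$$
*When $x<1$, we have $|\widehat{\mathcal O}|\ge(1-x)N$ with probability at least $q(1-x)/(1+x/\gamma)$ over $U$.*

*With common rankings and $\Delta=0$, this holds with $q=1$. In that case every nonempty output equals $A_{k,\underline r_k}\cap\mathcal U$ for the selected $k$, and its members satisfy $r_j=\underline r_k\ge|\widehat{\mathcal O}|$.*

*Proof.* Stability gives $d_{k,r}-1-\Delta\le d^{(j)}_{k,r}\le d_{k,r}+\Delta$. Therefore
$$\underline r_k\le r^{(j)}_k\le\bar r_k\qquad\text{for all }j,k.$$
In particular $r_j\le M$. If $N\ge1$, isolation forces every vote to be $\hat k$, and $N\le r_j\le M$.

Let $J=\{j\in\mathcal U:j\in A^{(j)}_{\hat k,N}\}$. Stability gives $|J|\ge N-d_{\hat k,N}-\Delta\ge(1-x)N$. Each $j\in J$ belongs to $A_j$, because $r_j\ge N$. Moreover,
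$$|A_j\cap\mathcal D_j|=c_{r_j}+d^{(j)}_{\hat k,r_j}\le\gamma r_j+\Delta+\sigma\xi_{\hat k}\sqrt{r_j}\le(\gamma+x)r_j.$$
Thus, for $j\in J$,
$$\frac{\alpha|J|e_j}n\ge\frac N{r_j}\cdot\frac{1-x}{1+x/\gamma}.$$
If $U$ is at most the minimum of the right side over $J$, then $v=|J|$ qualifies in Step 4. This proves the bound with $q=N/M$.

Now let the rankings be common, let $\Delta=0$, and suppose all votes go to $k$. If $j\in A_{k,r}$, then $d^{(j)}_{k,r'}=d_{k,r'}$ for all $r'\ge r$. Applying this at $r=r_j$ and at $r=\underline r_k$ shows that $e_j>0$ exactly when $\underline r_k\ge1$ and $j\in A_{k,\underline r_k}$. It also shows that $r_j=\underline r_k$ for these $j$. Hence $r_j=N$ on $J$, which gives the bound with $q=1$.

All the positive e-values equal $(m+1)/(1+|A_{k,\underline r_k}\cap\mathcal D|)$, so Step 4 returns all of these points or none. Finally, $d_{k,\underline r_k}\ge0$, since otherwise $\underline r_k<n$ and $\underline r_k+1$ would also qualify. So the output has at most $\underline r_k$ points. $\square$

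The last lemma explains the choice of hazard rate. A larger perturbation costs more in Lemma C.3, while a smaller hazard rate makes isolation more likely. For our choice, the combined cost $x+h(x)$ is constant on $[0,\lambda]$.

**Lemma C.4** (Isolation). *For every data set and every integer $t\ge1$:*

*(i)* $\mathbb E_\circ\big[\mathbb I(M\ge t)\{\mathbb I(N<t)+\delta_t\xi_{\hat k}\}\big]\le(\lambda+3)\delta_t$.

*(ii)* $\mathbb P_\circ(N<t\le M)\le(\lambda+1)\delta_t\,\mathbb P_\circ(M\ge t)$.

*Proof.* Since $\lambda^2/2=\log K$, the definition of $h$ gives
$$\mathbb P(\xi_k>x)=e^{-x}/K\qquad\text{for }x\ge\lambda.\tag{C.9}$$

The events $\mathcal L_k=\{\hat k=k,\ M\ge t\}$ partition $\{M\ge t\}$. Fix $k$ and condition on the other perturbations $\xi_{-k}$. Let $t_k$ be the smallest integer such that $t_k\ge t$, $t_k>\bar r_l$ for all $l<k$, and $t_k\ge\bar r_l$ for all $l>k$. Then $\mathcal L_k=\{\bar r_k\ge t_k\}$, which is empty if $t_k>n$. Otherwise,
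$$\mathcal L_k=\{\xi_k\ge a\},\qquad a=\min_{t_k\le r\le n}\frac{(d_{k,r}-w)_+}{\sigma\sqrt r}.$$

Suppose that $\xi_k\ge a+\delta_t$. A minimizing $r$ then satisfies
$$\sigma\xi_k\sqrt r\ge d_{k,r}-w+\sigma\delta_t\sqrt t=d_{k,r}.$$
Hence $\underline r_k\ge t_k$, so $k$ is isolated and $N\ge t$. Since $h$ is nonincreasing,
$$\mathbb P_\circ(N<t\mid\mathcal L_k,\xi_{-k})\le1-\exp\Big(-\int_a^{a+\delta_t}h\Big)\le\delta_th(a).$$
Using $h\le\lambda+1$ and summing over the events $\mathcal L_k$ proves (ii).

Since $h\ge1$, we also have $\mathbb E_\circ(\xi_k\mid\mathcal L_k,\xi_{-k})\le a+1$. It follows that
$$\mathbb E_\circ\{\mathbb I(N<t)+\delta_t\xi_k\mid\mathcal L_k,\xi_{-k}\}\le\delta_t\{h(a)+a+1\}=\delta_t\{\lambda+2+(a-\lambda)_+\}.$$
On $\mathcal L_k$ we have $a\le\xi_k$. Summing over $k$ and applying (C.9), the expectation in (i) is at most
$$\delta_t\{\lambda+2+K\,\mathbb E(\xi_1-\lambda)_+\}=\delta_t(\lambda+2+e^{-\lambda})\le(\lambda+3)\delta_t.\qquad\square$$
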